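# A SHORT PROOF OF THE ZHAO–ISAC ALTERNATIVE THEOREM AND OF ITS APPLICATIONS TO NONMONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac showed by degree theory that, for a continuous $f:R^n\to R^n$ and $\varepsilon>0$, either the equations $x_if_i(x)=\varepsilon$ have a positive solution or $f$ has an interior-point-$\varepsilon$-exceptional family. We obtain this alternative from one application of Brouwer's theorem to an explicit map with positive values. We also give short proofs of their results for semimonotone, quasi-$\mathrm P_*$-, $\mathrm P(\tau,\alpha,\beta)$-, and exceptionally regular maps, under their respective properness, strict feasibility, and homogeneity hypotheses. In each case, a bound on one set yields nonemptiness, boundedness, and upper semicontinuity of the solution mapping together. Weak univalence is not needed, and for strictly feasible quasi-$\mathrm P_*$ problems the weakest of their three properness conditions suffices.

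**Key words.** nonlinear complementarity problem, central path, exceptional family, Brouwer's fixed point theorem

**AMS subject classifications.** 90C33, 47H10

## 1. Introduction

Let $f:R^n\to R^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

Interior-point methods approach it through the sets

$$\mathcal U(\varepsilon)=\{x>0:\ x_if_i(x)=\varepsilon,\ i=1,\dots,n\},\qquad \varepsilon>0.$$

When each $\mathcal U(\varepsilon)$ is a single point that depends continuously on $\varepsilon$, these points form the central path. Conditions for its existence in $\mathrm P_0$ problems were found by Kojima, Megiddo, and Noma [7] and by Gowda and Tawhid [2]. For wider classes of maps, Zhao and Isac [11] studied the following properties.

(a) $\mathcal U(\varepsilon)$ is nonempty for all $\varepsilon>0$.

(b) $\bigcup_{0<\varepsilon\le\bar\varepsilon}\mathcal U(\varepsilon)$ is bounded for all $\bar\varepsilon>0$.

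(c) Given $\varepsilon,\delta>0$, one has $\emptyset\ne\mathcal U(\varepsilon')\subseteq\mathcal U(\varepsilon)+\delta B$ for all $\varepsilon'$ near $\varepsilon$, where $B$ is the open unit ball.

Their main theorem [11, Theorem 3.1] says that $\mathcal U(\varepsilon)$ can be empty only if $f$ has a certain unbounded family of points, modeled on the exceptional families of [5]. Their proof deforms a smoothed Fischer–Burmeister function to the identity and applies degree theory. It then examines the endpoints of the homotopy, shows that the zeros obtained have nonzero coordinates, and shows separately that these coordinates are positive. Most of [11] is devoted to deriving (a)–(c) from this theorem for four classes of maps.

We simplify both stages. For the main theorem, we write the equation of an exceptional family as $x=\mu T(x)$, where $T$ is continuous and positive everywhere. Brouwer's theorem solves this equation, and positivity is automatic. For the applications, we bound one set that contains both the exceptional families and the sets in (b). One inequality, Lemma 4.1, replaces the case analyses for quasi-$\mathrm P_*$- and $\mathrm P(\tau,\alpha,\beta)$-maps. The shorter arguments remove the weak univalence assumption that [11] imposes for (c). They also answer the boundedness question raised after [11, Theorem 4.2].

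The tools have earlier sources. Composing a map with the radial retraction onto a ball is Schaefer's device [8], and Isac [3, 4] has applied fixed point alternatives of Leray–Schauder type to complementarity problems systematically. Sun [9, Theorem 4] uses Brouwer's theorem with a positive map to solve perturbed optimality conditions on a simplex. The set that we bound is defined by regularized central path equations, of a type studied by Zhao and Li [12]. Isac and Németh [6] investigate $\mathcal U$ under other hypotheses, and Wang [10] gives a related alternative by degree theory. Our comparisons are with [11], which contains the only proof of the main theorem known to us; we have not examined the full texts of [3, 4, 6, 10].

Section 2 collects definitions. Section 3 proves the alternative theorem, section 4 treats the four classes, and section 5 concludes. Theorems are numbered as in [11].

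*Notation.* Vector inequalities are componentwise, $R^n_{++}=\{x:x>0\}$, $\|\cdot\|$ is the Euclidean norm, and $[x]_+$ is the componentwise positive part. The map $f:R^n\to R^n$ is continuous throughout.

## 2. Preliminaries

The NCP is *strictly feasible* if $f(u)>0$ for some $u>0$. Put

$$d_i(x,y)=(x_i-y_i)(f_i(x)-f_i(y)),\qquad G(x)=f(x)-f(0).$$

The following classes are those of [11]. They are needed only for the applications.

**Definition 2.1.** The map $f$ is an *$\mathrm E_0$-function* (or *semimonotone*) if, whenever $x\ge y$ and $x\ne y$, some index $i$ has $x_i>y_i$ and $f_i(x)\ge f_i(y)$. It is a *$\mathrm P_0$-function* if, whenever $x\neq y$, some index $i$ has $x_i\ne y_i$ and $d_i(x,y)\ge0$.

**Definition 2.2.** The map $f$ is a *quasi-$\mathrm P_*$-map* if, for some $\tau\ge0$ and all $x\ne y$,

$$f(x)^T(x-y)<0\quad\Longrightarrow\quad f(y)^T(x-y)\le\tau\sum_i[d_i(x,y)]_+.$$

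This is [11, Definition 2.3] in contrapositive form.

**Definition 2.3.** Let $\tau,\alpha\ge0$ and $0\le\beta<1$. The map $f$ is a *$\mathrm P(\tau,\alpha,\beta)$-map* if, for all $x\ne y$,

$$(1+\tau)\max_i d_i(x,y)+\min_i d_i(x,y)+\alpha\|x-y\|^\beta\ge0.$$

**Definition 2.4.** The map $f$ is *exceptionally regular* if the system

$$z\ge0,\qquad G(z)+\theta z\ge0,\qquad z^T(G(z)+\theta z)=0\tag{1}$$

has no solution with $\|z\|=1$ and $\theta\ge0$. It is an *$\mathrm R_0$-function* if (1) with $\theta=0$ forces $z=0$.

We quote only one result.

**Lemma 2.1** (Brouwer [1]). *Every continuous map of a closed ball in $R^n$ into itself has a fixed point.*

## 3. Exceptional families and the alternative theorem

**Definition 3.1** [11]. Let $\varepsilon>0$. An *interior-point-$\varepsilon$-exceptional family* for $f$ is a family $\{x^r\}_{r>0}\subset R^n_{++}$ such that $\|x^r\|\to\infty$ as $r\to\infty$ and, for some numbers $\mu_r\in(0,1)$,

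$$f_i(x^r)=\frac12\Big(\mu_r-\frac1{\mu_r}\Big)x_i^r+\frac{\varepsilon\mu_r}{x_i^r},\qquad i=1,\dots,n.\tag{2}$$

**Theorem 3.1.** *Let $f:R^n\to R^n$ be continuous and let $\varepsilon>0$. Then $\mathcal U(\varepsilon)\neq\emptyset$, or $f$ has an interior-point-$\varepsilon$-exceptional family.*

*Proof.* Let $T_i(x)=\sqrt{f_i(x)^2+x_i^2+2\varepsilon}-f_i(x)$ be the positive root $y$ of

$$y^2+2f_i(x)\,y=x_i^2+2\varepsilon.\tag{3}$$

For $r>0$, the continuous map $x\mapsto\min\{1,r/\|T(x)\|\}\,T(x)$ sends the ball $\|x\|\le r$ into itself. By Lemma 2.1 it has a fixed point

$$x^r=\mu_rT(x^r)>0,\qquad \mu_r=\min\{1,r/\|T(x^r)\|\}.$$

Putting $x=x^r$ and $y=x_i^r/\mu_r$ in (3) and solving for $f_i(x^r)$ gives (2). If some $\mu_r=1$, then (2) says that $x^r\in\mathcal U(\varepsilon)$. Otherwise $0<\mu_r<1$ and $\|x^r\|=r$ for every $r$, so $\{x^r\}$ is the required family. ∎

*Remark 3.1.* The smoothed Fischer–Burmeister function of [11] equals $x-T(x)$, so the points $x^r$ are zeros of the homotopy used there. Producing them as positive multiples of $T$ is what removes the degree, the endpoint cases, and the sign arguments.

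To apply the theorem, let $Z(\varepsilon)$ be the set of all $x>0$ for which there are scalars $s\in(0,\varepsilon]$ and $t\ge0$ with

$$f_i(x)=\frac{s}{x_i}-tx_i,\qquad i=1,\dots,n.\tag{4}$$

Such a point satisfies

$$x_if_i(x)\le\varepsilon\ \text{ for all } i,\qquad [-f(x)]_+\le tx.\tag{5}$$

**Corollary 3.1.** *If $Z(\varepsilon)$ is bounded for every $\varepsilon>0$, then* (a), (b), *and* (c) *hold. If in addition $f$ is a $\mathrm P_0$-function, then the central path exists.*

*Proof.* By (2), every interior-point-$\varepsilon$-exceptional family lies in $Z(\varepsilon)$. Hence there is none, and Theorem 3.1 gives (a). Taking $t=0$ shows that $\mathcal U(s)\subseteq Z(\varepsilon)$ for $0<s\le\varepsilon$, which gives (b).

If (c) failed, there would be $\varepsilon_k\to\varepsilon>0$ and points $x^k\in\mathcal U(\varepsilon_k)$ at distance at least $\delta$ from $\mathcal U(\varepsilon)$. By (b), a subsequence converges to some $x\ge0$. Continuity gives $x_if_i(x)=\varepsilon$ for all $i$, so $x\in\mathcal U(\varepsilon)$, a contradiction.

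Finally, if $x,y\in\mathcal U(\varepsilon)$, then $d_i(x,y)=-\varepsilon(x_i-y_i)^2/(x_iy_i)$, which is negative whenever $x_i\ne y_i$. For a $\mathrm P_0$-function this forces $x=y$. Thus $\mathcal U$ is single-valued, and (c) says that it is continuous. ∎

*Remark 3.2.* Topological input of the strength of Lemma 2.1 is unavoidable, because Theorem 3.1 implies Brouwer's theorem. Let $g$ be a continuous self-map of $[0,1]^n$, let $P$ be the projection onto this cube, and put $f(x)=x-g(Px)$. On $Z(\varepsilon)$ we have $x_i(x_i-1)\le\varepsilon$, so (a) and (b) hold. On $\mathcal U(\varepsilon)$ we have $0<f_i(x)\le x_i$, so $f_i(x)^2\le\varepsilon$. Any accumulation point as $\varepsilon\to0$ satisfies $x=g(Px)$ and is therefore fixed by $g$.

## 4. Sufficient conditions for properties (a)–(c)

By Corollary 3.1, it is enough in each case to fix $\varepsilon>0$ and bound $Z(\varepsilon)$. For a sequence $x^k\in Z(\varepsilon)$, we write $s_k,t_k$ for the scalars in (4).

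### 4.1. $\mathrm E_0$-functions

The following properness condition is [11, Condition 4.1].

**Condition A.** One has $\sup_k\max_i x_i^kf_i(x^k)=\infty$ for every sequence $x^k>0$ with $\|x^k\|\to\infty$ such that

(i) $[-f(x^k)]_+/\|x^k\|\to0$;

(ii) $f_i(x^k)$ is bounded above for every $i$ with $x_i^k\to\infty$;

(iii) $f_m(x^k)$ is bounded for some $m$ with $x_m^k\to\infty$.

**Theorem 4.1.** *If $f$ is an $\mathrm E_0$-function satisfying Condition A, then* (a)–(c) *hold.*

*Proof.* Suppose that $x^k\in Z(\varepsilon)$ and $\|x^k\|\to\infty$. We begin with a standard truncation, used also in [2, 11]. Pass to a subsequence along which the coordinates in a nonempty set $I$ tend to infinity and the others are bounded. Replacing the coordinates in $I$ by zero gives a bounded sequence $y^k\le x^k$. By the $\mathrm E_0$ property, along a further subsequence a fixed $m\in I$ satisfies $f_m(x^k)\ge f_m(y^k)$. Hence $f_m(x^k)$ is bounded below.

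Since $f_i(x^k)\le\varepsilon/x_i^k$ by (5), both (ii) and (iii) hold. Then

$$t_k=\frac{s_k}{(x_m^k)^2}-\frac{f_m(x^k)}{x_m^k}\to0,$$

so (5) gives (i). Condition A now contradicts $x_i^kf_i(x^k)\le\varepsilon$. ∎

### 4.2. Quasi-$\mathrm P_*$-maps

The next condition is [11, Condition 4.3], the weakest of Conditions 4.1–4.3 there.

**Condition B.** One has $\sup_k\max_i x_i^kf_i(x^k)=\infty$ for every sequence $x^k>0$ such that $\|x^k\|\to\infty$, $f(x^k)$ is bounded, and $[-f(x^k)]_+\to0$.

**Theorem 4.2.** *If $f$ is a quasi-$\mathrm P_*$-map satisfying Condition B and the NCP is strictly feasible, then* (a)–(c) *hold.*

Under these hypotheses, [11] proves (a) and leaves boundedness open. We first record an inequality that serves both this theorem and the next.

**Lemma 4.1.** *Let $u>0$, $v=f(u)>0$, and $C=\varepsilon+\|u+v\|^2$. Every $x\in Z(\varepsilon)$, with $t$ as in* (4), *satisfies*

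$$d_i(x,u)\le(1+t)(C-v_ix_i),\qquad i=1,\dots,n.$$

*Proof.* Expanding with (4) gives

$$d_i(x,u)+(1+t)v_ix_i=\Big(s+u_iv_i-\frac{su_i}{x_i}\Big)+t\,x_i(u_i+v_i-x_i).$$

The first term on the right is at most $C$, and $x_i(u_i+v_i-x_i)\le(u_i+v_i)^2/4\le C$. ∎

*Proof of Theorem 4.2.* Take $u,v,C$ as in Lemma 4.1, and suppose that $x^k\in Z(\varepsilon)$ and $\|x^k\|\to\infty$. For large $k$ we have $v^T(u-x^k)<0$. Definition 2.2, applied to the pair $(u,x^k)$, and Lemma 4.1 give

$$f(x^k)^T(u-x^k)\le n\tau C(1+t_k).$$

Substituting (4) and using $s_k\le\varepsilon$, we obtain

$$\sum_i u_i\frac{s_k}{x_i^k}+t_k\big(\|x^k\|^2-u^Tx^k-n\tau C\big)\le n\varepsilon+n\tau C.$$

For large $k$ the coefficient of $t_k$ is at least $\|x^k\|^2/2$. Therefore each $s_k/x_i^k$ is bounded and $t_kx^k\to0$. By (4) and (5), $f(x^k)$ is bounded and $[-f(x^k)]_+\to0$. Condition B now contradicts $x_i^kf_i(x^k)\le\varepsilon$. ∎

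Condition B cannot simply be omitted. For $n=1$, the map $f(x)=\exp(-x)$ is quasi-$\mathrm P_*$ with $\tau=0$ and gives a strictly feasible NCP, yet $\mathcal U(1)=\emptyset$.

### 4.3. $\mathrm P(\tau,\alpha,\beta)$-maps

Here Lemma 4.1 bounds $Z(\varepsilon)$ directly.

**Theorem 4.3.** *If $f$ is a $\mathrm P(\tau,\alpha,\beta)$-map and the NCP is strictly feasible, then* (a)–(c) *hold.*

*Proof.* Take $u,v,C$ as in Lemma 4.1, and let $x\in Z(\varepsilon)$ with $x\ne u$. The lemma gives

$$\max_i d_i(x,u)\le(1+t)C,\qquad \min_i d_i(x,u)\le(1+t)\big(C-\max_i v_ix_i\big).$$

Insert these bounds in Definition 2.3 and divide by $1+t\ge1$ to get

$$\max_i v_ix_i\le(2+\tau)C+\alpha\|x-u\|^\beta.$$

The left side is at least $(\min_i v_i)\|x\|/\sqrt n$, and $\beta<1$. Hence $Z(\varepsilon)$ is bounded. ∎

### 4.4. Exceptionally regular functions

We normalize as in [11], but take an inner product instead of treating the coordinates by cases.

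**Theorem 4.4.** *Suppose that $f$ is exceptionally regular and that, for some $\gamma>0$, $G(\lambda x)=\lambda^\gamma G(x)$ for all $\lambda>0$ and $x\in R^n$. Then* (a)–(c) *hold.*

*Proof.* Suppose that $x^k\in Z(\varepsilon)$ and $\rho_k=\|x^k\|\to\infty$. Along a subsequence, $x^k/\rho_k$ tends to a unit vector $z\ge0$, and homogeneity gives $f(x^k)/\rho_k^\gamma\to G(z)$. By (4),

$$(x^k)^Tf(x^k)+t_k\rho_k^2=ns_k,\qquad f(x^k)+t_kx^k>0.$$

Dividing the equation by $\rho_k^{1+\gamma}$ shows that $t_k\rho_k^{1-\gamma}\to\theta:=-z^TG(z)$, so $\theta\ge0$. Dividing the inequality by $\rho_k^\gamma$ then gives $G(z)+\theta z\ge0$. Thus $(z,\theta)$ solves (1), contrary to exceptional regularity. ∎

**Theorem 4.5.** *If $f$ is an $\mathrm E_0$- and $\mathrm R_0$-function and $G$ is homogeneous as in Theorem 4.4, then* (a)–(c) *hold.*

*Proof.* Suppose that $(z,\theta)$ solves (1) with $\|z\|=1$ and $\theta\ge0$. The $\mathrm E_0$ property gives an index $i$ with $z_i>0$ and $G_i(z)\ge0$, while (1) gives $G_i(z)=-\theta z_i$. So $\theta=0$, contradicting the $\mathrm R_0$ property. Hence $f$ is exceptionally regular, and Theorem 4.4 applies. ∎

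## 5. Conclusions

The alternative theorem of Zhao and Isac follows from the quadratic formula and Brouwer's theorem, and each of its applications above reduces to a bound on $Z(\varepsilon)$. This recovers Theorems 3.1 and 4.1–4.5 of [11] in full. Weak univalence is unnecessary throughout, and Theorem 4.2 requires no properness assumption beyond Condition B. If $f$ satisfies the hypotheses of any of Theorems 4.1–4.5 and is also a $\mathrm P_0$-function, Corollary 3.1 shows that the central path exists and is bounded on every interval $(0,\bar\varepsilon]$.

## References

[1] L. E. J. Brouwer, *Über Abbildung von Mannigfaltigkeiten*, Math. Ann., 71 (1912), pp. 97–115.

[2] M. S. Gowda and M. A. Tawhid, *Existence and limiting behavior of trajectories associated with $P_0$-equations*, Comput. Optim. Appl., 12 (1999), pp. 229–251.

[3] G. Isac, *Leray–Schauder type alternatives and the solvability of complementarity problems*, Topol. Methods Nonlinear Anal., 18 (2001), pp. 191–204.

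[4] G. Isac, *Leray–Schauder Type Alternatives, Complementarity Problems and Variational Inequalities*, Nonconvex Optim. Appl. 87, Springer, New York, 2006.

[5] G. Isac, V. Bulavski, and V. Kalashnikov, *Exceptional families, topological degree and complementarity problems*, J. Global Optim., 10 (1997), pp. 207–225.

[6] G. Isac and S. Z. Németh, *The asymptotic Browder–Hartman–Stampacchia condition and interior bands of $\varepsilon$-solutions for nonlinear complementarity problems*, Rocky Mountain J. Math., 37 (2007), pp. 1917–1940.

[7] M. Kojima, N. Megiddo, and T. Noma, *Homotopy continuation methods for nonlinear complementarity problems*, Math. Oper. Res., 16 (1991), pp. 754–774.

[8] H. Schaefer, *Über die Methode der a priori-Schranken*, Math. Ann., 129 (1955), pp. 415–416.

[9] H. Sun, *A path-following framework on fiber bundle for variational inequalities*, preprint, arXiv:2606.00778, 2026.

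[10] X. Wang, abstract of a paper on exceptional families for nonlinear complementarity problems, SPIE Digital Library, https://www.spiedigitallibrary.org/profile/Xiuyu.Wang-2918.

[11] Y.-B. Zhao and G. Isac, *Properties of a multivalued mapping associated with some nonmonotone complementarity problems*, SIAM J. Control Optim., 39 (2000), pp. 571–593.

[12] Y.-B. Zhao and D. Li, *On a new homotopy continuation trajectory for nonlinear complementarity problems*, Math. Oper. Res., 26 (2001), pp. 119–146.
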